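# Multicategory Symmetrized Least Squares Classifiers: Closed-Form Estimation of Random Utility Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares classifiers are attractive because they can be computed in closed form. With two classes and Gaussian covariates, least squares finds the direction of a linear boundary whatever the link function. With $k\ge3$ classes, it generally finds only the span of the boundary directions. We show that one eigenvector computation supplies the missing information.

We assume that the label is the index of the largest of $k$ linear utilities, perturbed by noise independent of the $d$ Gaussian covariates. We also assume that the $k$ slope vectors are affinely independent, so that $d\ge k-1$. For every noise distribution, which need not be known, our estimator recovers all slopes up to one common positive factor at the rate $\sqrt{d/n}$. For the multinomial probit model, it also gives the intercepts and the unrestricted noise covariance in closed form, and hence consistent class probabilities. Fitting needs no likelihood maximization or numerical integration. When the covariance of the probit utilities has bounded condition number, a sufficient sample size is linear in $d$ and polynomial in $k$, the inverse of the smallest class probability, and the inverse signal strength.

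**Keywords:** Fisher Consistency; Least Squares; Multicategory Classification; Multinomial Probit; Probability Estimation

## 1 Introduction

Classification rules based on the squared loss can be obtained by solving linear equations, which is a real advantage when there are many variables or classes. Park, Liu, Liu and Scholl (2010) sought a method of this kind that treats the classes simultaneously, handles high dimensions and many classes, and estimates class probabilities. Their composite least squares (CLS) classifier is Fisher consistent when the decision functions are unrestricted.

Linear decision functions behave differently. In their experiments, accuracy depends strongly on how two squared losses are weighted, even when the Bayes boundaries are linear. This raises a basic question: can some closed-form combination of least squares fits get linear boundaries and class probabilities exactly right?

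For two classes there is a classical answer. With Gaussian covariates, the least squares slope is proportional to the true slope for any link function (Brillinger, 1983; see also Ruud, 1983, and Li and Duan, 1989). For more classes, the unknown scalar becomes an unknown matrix, which moves the boundaries.

In this paper, we show how to remove that matrix. Least squares slopes computed under different observation weights all become symmetric after one common change of coordinates. We prove that a short list of fits determines this change, and call the resulting method symmetrized least squares (SLS). For Gaussian covariates and $k\ge3$ affinely independent slopes, it has the following properties.

- It recovers the slopes up to a common scale, at the parametric rate, under any unknown additive noise independent of the covariates.
- For almost every slope matrix, it needs only the class sizes, means and covariances. These are the statistics from which a linear CLS classifier is computed.
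- For every multinomial probit model, moments of order at most three give all parameters by explicit formulae.
- Its computation is polynomial in $k$. For probit models with well-conditioned utilities, and with class probabilities and signal strength at least inverse polynomial in $k$, so is its sample size.

We know of no earlier closed-form estimator, or polynomial guarantee, for this probit model with unknown noise covariance. The same argument gives a result that needs no Gaussian covariates: with nonsingular noise, the probit parameters can be read from the third-order Taylor expansion of the class probabilities at any single point.

Section 2 describes the model and earlier work. Section 3 introduces SLS, establishes its Fisher consistency and treats probability estimation. Section 4 gives the algorithm, Section 5 its finite sample accuracy, and Section 6 some discussion. Proofs are in the Appendix.

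## 2 Background on Multicategory Classification

Let $X\in\mathbb R^d$ and $Y\in\{1,\dots,k\}$ with $k\ge3$, and write $P_j(x)=P(Y=j\mid X=x)$. Decision vectors lie in the sum-to-zero space
$$\mathbb V=\Big\{u\in\mathbb R^k:\sum_ju_j=0\Big\}.$$
Put $v_j=e_j-\mathbf 1/k$ and $e_{ij}=v_i-v_j$.

Matrices acting on decision vectors are operators on $\mathbb V$, and their inverses and eigenvalues are taken there. Subscripts $i,j,l$ refer to classes. Subscripts $q,r,s$ refer to a fixed orthonormal basis of $\mathbb V$. Unmarked norms are Euclidean or Frobenius.

### 2.1 Least Squares Classifiers

The CLS classifier uses the loss
$$\gamma(k-1-f_y)^2+(1-\gamma)\sum_{j\ne y}(1+f_j)^2,\qquad f\in\mathbb V .$$
Its linear fit depends only on class-wise moments of order at most two. At $\gamma=1/2$ the loss is $\frac12\|f-kv_y\|^2$. Without a penalty this is ordinary regression on the class codes, whose population slope is, up to the factor $k$,
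$$B=\operatorname{Cov}(v_Y,X)\operatorname{Cov}(X)^{-1}.$$

### 2.2 Random Utility Models

We work with the following model.

**Assumption A.** We have $X\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and
$$Y=\arg\max_jU_j,\qquad U=W(X-\mu)+\varepsilon. \tag{1}$$
The noise $\varepsilon\in\mathbb V$ is independent of $X$. The map $W:\mathbb R^d\to\mathbb V$ has rank $k-1$, that is, its rows $w_1,\dots,w_k$ are affinely independent.

The noise absorbs the intercepts. Its coordinates may be dependent and need not have moments. Subtracting the average utility does not change $Y$, so working in $\mathbb V$ loses nothing. The scale of $U$ is also arbitrary, and we fix it by $\operatorname{tr}(W\Sigma W^T)=1$.

Independent Gumbel noise gives multinomial logistic regression. The *probit model* has $\varepsilon\sim N(b,\Omega)$. We allow $\Omega$ to be singular, so linearly separable classes are included. In the probit model,
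$$U\sim N(b,\Gamma),\qquad \Gamma=W\Sigma W^T+\Omega .$$

### 2.3 Existing Estimators

Inverse regression estimates the span of the slopes (Li, 1991). Higher-order Stein moments are used in multi-index models by Li (1992) and Janzamin et al. (2014). The robust multi-index learner of Diakonikolas et al. (2025) is polynomial in $d$ but exponential in $k$. Agarwal et al. (2014) learn a multiclass link by iterating least squares fits. Thrampoulidis et al. (2020) compute the limiting error of least squares under a Gaussian multinomial logistic model.

In econometrics, the maximum score estimator avoids specifying the noise but requires combinatorial optimization (Manski, 1975; Mukherjee et al., 2021). Ahn et al. (2018) give eigenvector estimators for invertible index models, based on matching observations.

The symmetry of cross derivatives of choice probabilities, which is our starting point, is classical (McFadden, 1981). Allen and Rehbeck (2019) use it for identification when each alternative has its own regressors. This is the closest idea to ours. In classification all classes share the same covariates, and the main task is to prove that finitely many symmetry equations still have a unique solution.

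The probit model (Hausman and Wise, 1978) is usually fitted by simulation or Markov chain Monte Carlo (McFadden, 1989; McCulloch and Rossi, 1994). Cotton (2026) accelerates the computation of its choice probabilities for structured covariances. Its identification with shared covariates is discussed by Heckman and Sedlacek (1985) and Keane (1992). Cherapanamjeri et al. (2025) learn a correlated probit model without covariates from comparisons within triples of alternatives. We observe only the overall winner.

## 3 Multicategory Symmetrized Least Squares Classifier

Let $\rho$ be the density of $U$ on $\mathbb V$, and define
$$F(t)=E\big[\max_j(U_j+t_j)-\max_jU_j\big],\qquad t\in\mathbb V .$$
The boundary between classes $i$ and $j$ in utility space is
$$\mathcal F_{ij}=\{u\in\mathbb V:u_i=u_j=\max_lu_l\}.$$
With $\sigma$ denoting surface measure divided by $\sqrt2$, put
$$a_{ij}(t)=\int_{\mathcal F_{ij}}\rho(u-t)\,d\sigma(u).$$

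We standardize the ordinary least squares scores by
$$G=(B\Sigma B^T)^{-1/2}B,\qquad Z=G(X-\mu)\sim N(0,I).$$
For $h\in\mathbb V$, let
$$J(h)=E\big[v_Y(Z-h)^Te^{h^TZ-\|h\|^2/2}\big]. \tag{2}$$
This is the slope of the weighted least squares regression of $v_Y$ on $Z$, with intercept and with weights $e^{h^TZ}$.

**Lemma 1.** Under Assumption A, $F$ is real analytic and
$$\nabla^2F(t)=\sum_{i<j}a_{ij}(t)\,e_{ij}e_{ij}^T\succ0. \tag{3}$$
With $H=\nabla^2F(0)$, we have $B=HW$. Hence $G$ is well defined, and $W=AG$ for an invertible $A$ with $AA^T=W\Sigma W^T$. Moreover,
$$J(h)=\nabla^2F(Ah)\,A. \tag{4}$$

The factor $H$ is the distortion made by ordinary least squares. For example, take $k=3$, $\Sigma=I$ and $\varepsilon=0$. Then $a_{ij}(0)=1/(2\sqrt{2\pi}\|w_i-w_j\|)$. So $B$ is proportional to $W$ only when the three slopes form an equilateral triangle.

It remains to find $A$. By (4), $A^TJ(h)$ is symmetric for every $h$, and so are its derivatives in $h$. Given a list $\mathcal J$ of such matrices, the SLS criterion is
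$$Q(M)=\sum_{J\in\mathcal J}\|M^TJ-J^TM\|^2 . \tag{5}$$
We minimize it subject to $\|M\|=1$ and $\operatorname{tr}(M^TJ(0))\ge0$. Since $Q$ is a quadratic form, the solution is an eigenvector. We consider three lists.

1. $\mathcal J_2$ contains $J(0)$ and all $\partial_rJ(0)$.
2. $\mathcal J_3$ contains $\mathcal J_2$ and all $\partial_q\partial_rJ(0)$.
3. $\mathcal J_+$ contains $\mathcal J_3$ and $J(h)$ at $k^2$ independent uniform points $h$ of the unit ball of $\mathbb V$.

The $s$-th columns of $J(0)$, $\partial_rJ(0)$ and $\partial_q\partial_rJ(0)$ are, respectively,
$$E[v_YZ_s],\quad E[v_Y(Z_rZ_s-\delta_{rs})],\quad E[v_Y(Z_qZ_rZ_s-\delta_{qr}Z_s-\delta_{qs}Z_r-\delta_{rs}Z_q)]. \tag{6}$$
Up to factorials, these are the coefficients of a cubic least squares fit in the Hermite basis.

### 3.1 Properties of the SLS classifier

We call the criterion *Fisher consistent* if its zeros are exactly the multiples of $A$. In that case the constrained minimizer is $A$, because $\|A\|=1$ and $\operatorname{tr}(A^THA)>0$. The slopes are then recovered as $W=AG$.

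**Theorem 1.** Suppose Assumption A holds.

(a) For every probit model, the criterion based on $\mathcal J_3$ is Fisher consistent.

(b) For every fixed noise distribution, the criterion based on $\mathcal J_2$ is Fisher consistent for Lebesgue-almost every $W$ (before the scale of $U$ is normalized).

(c) For every noise distribution and every $W$, the criterion based on $\mathcal J_+$ is Fisher consistent with probability one over the random points.

**Remark 1.** Part (c) is a multicategory counterpart of Brillinger's theorem. The ordinary fit $J(0)$ alone would leave a space of zeros of dimension $k(k-1)/2$. Part (b) shows that the class-wise second moments, which the CLS loss introduces when $\gamma\ne1/2$, almost always remove this ambiguity.

**Remark 2.** Part (a) rests on a positivity identity, equation (12) below. It expresses a combination of the asymmetries in (5) as an integral of squares over the class boundaries. The same identity gives a lower bound for the eigenvalue gap of $Q$.

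### 3.2 Probability Estimation

In the probit model, the class probabilities also involve $b$ and $\Omega$. Equations (3) and (4) give
$$a_{ij}(t)=-v_i^TJ(A^{-1}t)A^{-1}v_j . \tag{7}$$
Once $A$ is known, the moments (6) therefore determine
$$g_{ij}=\nabla\log a_{ij}(0),\qquad \Lambda_{ij}=-\nabla^2\log a_{ij}(0).$$

**Theorem 2.** In every probit model satisfying Assumption A, each $\Lambda_{ij}$ is positive definite, and
$$\Gamma e_{ij}=\Lambda_{ij}^{-1}e_{ij},\qquad b_i-b_j=-g_{ij}^T\Lambda_{ij}^{-1}e_{ij},\qquad \Omega=\Gamma-AA^T. \tag{8}$$

The vectors $e_{12},\dots,e_{1k}$ form a basis of $\mathbb V$, so (8) determines every parameter. Given estimates of the parameters, we put
$$\hat P_j(x)=P_\xi\Big(j=\arg\max_l\big[\hat W(x-\hat\mu)+\hat b+\hat\Omega^{1/2}\xi\big]_l\Big),\qquad \xi\sim N(0,I), \tag{9}$$
with ties broken by the smallest index. We classify by the largest $\hat P_j(x)$. These estimates are nonnegative and sum to one without rescaling. The Gaussian integral in (9) is needed only for prediction, where plain Monte Carlo evaluates it to any additive accuracy.

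The same formulae apply locally, with no assumption on the distribution of $X$.

**Corollary 1.** Suppose $Y=\arg\max_j[W(X-x_0)+\varepsilon]_j$, where $W$ has rank $k-1$ and $\|W\|=1$. Suppose also that $\varepsilon\sim N(b,\Omega)$ is independent of $X$ and that $\Omega\succ0$. Then $(W,b,\Omega)$ is an explicit, locally Lipschitz function of the derivatives of $P_1,\dots,P_k$ of orders one to three at $x_0$.

Thus any consistent estimator of these derivatives gives a consistent estimator of the whole probit model, at the same rate.

## 4 Computational Algorithm

Divide a sample of $2n$ independent observations into two halves.

1. On the first half, compute the mean $\hat\mu$, the covariance $\hat\Sigma$ and the least squares slope $\hat B$. Set $\hat G=(\hat B\hat\Sigma\hat B^T)^{-1/2}\hat B$.
2. On the second half, estimate (2) and (6) by sample averages, replacing $Z$ with $\hat Z=\hat G(X-\hat\mu)$.
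3. Let $\hat A$ be the constrained minimizer of the resulting criterion $\hat Q$. Set $\hat W=\hat A\hat G$.
4. For the probit model, substitute the estimates into (7) and (8) for the pairs $(1,j)$. Symmetrize $\hat\Gamma$, and let $\hat\Omega$ be the positive semidefinite part of $\hat\Gamma-\hat A\hat A^T$.

These steps use only averages, linear systems and symmetric eigendecompositions, which is what we mean by closed form. With the usual cubic operation counts, the cost for $n\ge d$ is $O(nd^2+nk^3+k^6)$. The eigenproblem in Step 3 has size $(k-1)^2$ regardless of $d$.

## 5 Finite Sample Performance

For the probit model, define
$$p_*=\min_jP(Y=j),\qquad \theta=\frac{\lambda_{\min}(W\Sigma W^T)}{\lambda_{\max}(\Gamma)},$$
and let $\kappa$ be an upper bound for the condition number of $\Gamma$. Thus $\theta\in(0,1]$ measures signal strength.

**Theorem 3.** Suppose Assumption A holds and the list used, with any random points held fixed, is Fisher consistent. Let $\delta\in(0,1)$ and $\eta=\sqrt{d/(n\delta)}$. There is a constant $K$, depending only on $W\Sigma W^T$, the noise distribution and the list, with the following property. If $K\eta\le1$, then with probability at least $1-\delta$,
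$$\|(\hat W-W)\Sigma^{1/2}\|\le K\eta .$$
In the probit model with the list $\mathcal J_3$ or $\mathcal J_+$, the same event also gives
$$\|\hat b-b\|+\|\hat\Omega-\Omega\|\le K\eta,\qquad E_X\sum_j|\hat P_j(X)-P_j(X)|\le\frac{K\eta}{\sqrt{\eta+\lambda_{\min}(\Omega)}} .$$
The last bound also holds for the excess misclassification error over the Bayes rule. In this case one may take
$$K=(p_*\theta)^{-c},$$
where $c$ depends only on $\kappa$.

**Remark 3.** Suppose $\kappa$ is bounded and $p_*,\theta$ are at least inverse polynomial in $k$. Then $d\cdot\operatorname{poly}(k)/\alpha^2$ observations estimate every probit parameter to accuracy $\alpha$ with probability $0.99$. Neither $\Sigma$ nor $\Omega$ needs to be known.

## 6 Summary and Discussion

With Gaussian covariates and affinely independent slopes, the distortion of multicategory least squares can be removed exactly by one further least squares problem. The slope estimator needs no knowledge of the noise. For probit noise, the method gives the entire model, and the resulting classifier approaches the Bayes error.

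There are several limitations. The computation is polynomial in $k$, whereas that of the CLS classifier is linear. The case $d<k-1$ is not covered. For non-Gaussian noise we estimate only the slopes, and the constant in Theorem 3 is not explicit. We have not optimized the exponent $c$ or studied numerical performance. Finally, $B=HW$ has the same zero columns as $W$, so a sparse regression in Step 1 is a natural way to approach problems with $d>n$.

## Appendix

Since $\sum_jv_j=0$ and $\sum_jv_jv_j^T=I$ on $\mathbb V$, we have
$$I\preceq\sum_je_{ij}e_{ij}^T=I+kv_iv_i^T\preceq kI,\qquad \sum_{i<j}e_{ij}e_{ij}^T=kI. \tag{10}$$

### Proof of Lemma 1

Put $\Gamma_0=W\Sigma W^T\succ0$, and let $\phi_{\Gamma_0}$ be the $N(0,\Gamma_0)$ density. The density of $U$ is positive, and ties have probability zero. Therefore
$$\nabla F(t)=E\,v_{\arg\max(U+t)}=\int p(u)\phi_{\Gamma_0}(u-t)\,du,\qquad p(u)=E\,v_{\arg\max(u+\varepsilon)}.$$
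Since $p$ is bounded, this is real analytic in $(t,\Gamma_0)$.

The region where coordinate $i$ is largest has inward unit normal $e_{ij}/\sqrt2$ on $\mathcal F_{ij}$. Applying the divergence theorem conditionally on $\varepsilon$ and then averaging gives
$$\nabla_tP(\arg\max(U+t)=i)=\sum_{j\ne i}a_{ij}(t)e_{ij}.$$
This proves the formula in (3). Positive definiteness follows from $a_{ij}>0$ and (10).

Weighting by $\exp(y^T(X-\mu)-y^T\Sigma y/2)$ shifts $X$ by $\Sigma y$ and leaves $\varepsilon$ unchanged. Hence
$$E\big[v_Ye^{y^T(X-\mu)-y^T\Sigma y/2}\big]=\nabla F(W\Sigma y).$$
Differentiating at $y=0$ gives $B=HW$. Thus $W=AG$ with $A=H^{-1}(B\Sigma B^T)^{1/2}$. Since $G\Sigma G^T=I$, we have $AA^T=\Gamma_0$ and $W\Sigma G^T=A$. Taking $y=G^Th$ and differentiating in $h$ gives (4). ∎

### Auxiliary Lemmas

For an operator $C$ on $\mathbb V$, write
$$R_C(t)=C^T\nabla^2F(t)-\nabla^2F(t)C,\qquad \operatorname{dev}(C)=\max_{i\ne j}\operatorname{dist}(C^Te_{ij},\mathbb Re_{ij}).$$
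Neither quantity changes when a multiple of $I$ is added to $C$.

**Lemma 2.** There is a scalar $\lambda$ with $\|C-\lambda I\|\le6\sqrt k\operatorname{dev}(C)$.

*Proof.* Write $C^Te_{ij}=\lambda_{ij}e_{ij}+z_{ij}$ with $\|z_{ij}\|\le\operatorname{dev}(C)$. For $j\ge3$, apply $C^T$ to $e_{12}+e_{2j}=e_{1j}$ and take the first coordinate. This gives $|\lambda_{1j}-\lambda_{12}|\le3\operatorname{dev}(C)$. Hence $\|(C-\lambda_{12}I)^Te_{1j}\|\le6\operatorname{dev}(C)$ for all $j$. Sum the squares over $j$ and use (10). ∎

In Lemmas 3–5, $U\sim N(b,\Gamma)$ is rescaled so that $I\preceq\Gamma\preceq\kappa I$, and $p_*=\min_jP(\arg\max U=j)$. The letter $c$ denotes positive constants that depend only on $\kappa$ and may change from line to line. Put $L=\sqrt{\log(1/p_*)}$. Since $p_*\le1/k\le1/3$, we have $L\ge1$, and constants and fixed powers of $k$ and $L$ can be absorbed into $p_*^{-c}$.

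Fix $i\ne j$, put $e=e_{ij}$, and let $\varphi$ be the density of $e^TU$. Define
$$\Pi u=u-\frac{e^Tu}{e^T\Gamma e}\Gamma e,\qquad Du=(u_i-u_l)_{l\ne i,j},\qquad S=D\Pi U .$$
The vector $\Pi U$ lies in $e^\perp\subset\mathbb V$ and is independent of $e^TU$. Its precision matrix is the restriction of the form $\Gamma^{-1}$ to $e^\perp$, so its covariance there has eigenvalues in $[1,\kappa]$. By (10), $D:e^\perp\to\mathbb R^{k-2}$ has singular values in $[1,\sqrt k]$. Thus $I\preceq\operatorname{Cov}(S)\preceq k\kappa I$.

For nonnegative $f$, conditioning on $e^TU$ gives
$$\int_{\mathcal F_{ij}}f(u)\rho(u-t)\,d\sigma=\varphi(-e^Tt)\,E\big[f(\Pi(U+t))\,\mathbf 1\{S+D\Pi t\ge0\}\big]. \tag{11}$$

**Lemma 3.** We have $|b_i-b_j|\le cL$ and $\varphi(0)\ge p_*^c$. For every $l\ne i,j$,
$$P(S\ge0,\ S_l\le1)\ge p_*^c.$$
In particular, $a_{ij}(0)\ge p_*^c$.

*Proof.* For any class $l$, put $m_l(u)=\max_{l'}u_{l'}-u_l$. The variable $m_l(U)$ is a $\sqrt{2\kappa}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
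$$p_*\le P(m_l(U)=0)\le\exp\{-(Em_l(U))^2/(4\kappa)\}.$$
So $Em_l(U)\le2\sqrt\kappa L$. Since $b_i-b_j=Em_j(U)-Em_i(U)$ and $\operatorname{Var}(e^TU)\in[2,2\kappa]$, the first two claims follow.

Also $E\|U-\Pi U\|\le\kappa E|e^TU|\le cL$, so $Em_l(\Pi U)\le cL$ for every $l$. Now fix $l\ne i,j$. By Markov's inequality, there is a positive integer $T\le cL$ such that $m_i(\Pi U)\le T$ and $m_l(\Pi U)\le T$ with probability at least $1/2$. On this event, every coordinate of $S$ is at least $-T$, and $S_l\le T$. Hence, for some integer $T'\in[-T,T-1]$, the set
$$\mathcal E=\{u\in e^\perp:Du\ge-T,\ T'\le(Du)_l\le T'+1\}$$
satisfies $P(\Pi U\in\mathcal E)\ge1/(4T)$.

The vector $y=T(v_i+v_j)+(T+T')v_l$ lies in $e^\perp$ and has norm at most $3T$. On $\mathcal E+y$ we have $Du\ge0$ and $(Du)_l\le1$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio for the shift $y$, gives
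$$P(\Pi U\in\mathcal E+y)\ge e^{-\|y\|^2}P(\Pi U\in\mathcal E)^2\ge p_*^c .$$
The bound on $a_{ij}(0)$ follows from (11). ∎

**Lemma 4.** For every $C$,
$$\operatorname{dist}(C,\mathbb RI)\le p_*^{-c}\max_{|\alpha|\le2}\|\partial^\alpha R_C(0)\| .$$

*Proof.* By Lemma 2, we may assume that $\|C\|\le6\sqrt k\operatorname{dev}(C)$. By (3),
$$R_C(t)=\sum_{i<j}a_{ij}(t)R_{ij},\qquad R_{ij}=C^Te_{ij}e_{ij}^T-e_{ij}e_{ij}^TC .$$
On $\mathcal F_{ij}$ we have $e_{ij}^Tu=0$, and therefore
$$u^TR_{ij}Cu=(e_{ij}^TCu)^2 .$$

Define the constant-coefficient differential operators
$$\mathcal D_{rs}=(b+\Gamma\nabla_t)_r(b+\Gamma\nabla_t)_s+\Gamma_{rs}.$$
Since $(b+\Gamma\nabla_t)\rho(u-t)=(u-t)\rho(u-t)$, we have $\mathcal D_{rs}\rho(u-t)|_{t=0}=u_ru_s\rho(u)$. Consequently,
$$\sum_{i<j}\int_{\mathcal F_{ij}}(e_{ij}^TCu)^2\rho(u)\,d\sigma=\sum_{r,s}\mathcal D_{rs}\big[R_C(t)C\big]_{rs}\Big|_{t=0}. \tag{12}$$
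Lemma 3 gives $\|b\|\le cL\sqrt k$. So the right side of (12) is at most
$$p_*^{-c}\operatorname{dev}(C)\max_{|\alpha|\le2}\|\partial^\alpha R_C(0)\| .$$

For the left side, keep only a pair that attains $\operatorname{dev}(C)$. By (11), its term equals $\varphi(0)E[N^2\mathbf 1\{S\ge0\}]$, where $N=e^TC\Pi U$ is Gaussian with standard deviation at least $\operatorname{dev}(C)$. We may assume $\operatorname{dev}(C)>0$. Put $\beta=P(S\ge0)$. The bound on a Gaussian density gives
$$P\big(|N|\le\beta\operatorname{dev}(C)/2\big)\le\beta/2 .$$
The term is therefore at least $\varphi(0)\beta^3\operatorname{dev}(C)^2/8$, which is at least $p_*^c\operatorname{dev}(C)^2$ by Lemma 3. Comparing the two sides bounds $\operatorname{dev}(C)$, and Lemma 2 finishes the proof. ∎

**Lemma 5.** We have $\Lambda_{ij}\succeq p_*^cI$.

*Proof.* Let $O(y)=P(S+y\ge0)$. By (11),
$$\Lambda_{ij}=\frac{ee^T}{e^T\Gamma e}+(D\Pi)^T\big[-\nabla^2\log O(0)\big]D\Pi .$$
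Since $\|t\|\le\|D\Pi t\|+\kappa|e^Tt|$, it suffices to show that $-\nabla^2\log O(0)\succeq p_*^cI$.

Write $S=S'+\xi/\sqrt2$, where $\xi$ is standard Gaussian and $S'$ is an independent Gaussian vector with covariance $\Xi=\operatorname{Cov}(S)-I/2\succ0$. With $\psi(x)=-\log\Phi(\sqrt2x)$,
$$O(y)=E\exp\Big\{-\sum_l\psi(S'_l+y_l)\Big\}.$$
Let $\nu$ be the law of $S'$ given $S\ge0$. Differentiating the Gaussian density in its mean gives
$$-\nabla^2\log O(0)=\Xi^{-1}-\Xi^{-1}\operatorname{Cov}_\nu(S')\,\Xi^{-1}.$$

The inequality of Brascamp and Lieb (1976) states that a density $e^{-V}$ with $\nabla^2V\succ0$ has covariance at most $E(\nabla^2V)^{-1}$. For $\nu$, the Hessian is $\Xi^{-1}+\Psi$, where $\Psi=\operatorname{diag}(\psi''(S'_l))$ and $0<\psi''<2$. The Woodbury identity now gives
$$-\nabla^2\log O(0)\succeq E_\nu(\Xi+\Psi^{-1})^{-1}\succeq\frac{E_\nu\Psi}{1+2k\kappa}.$$

By Lemma 3 and the Gaussian tail bound, there is a $T\in[1,cL]$ for which
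$$\nu(S'_l\le T)\ge P(S\ge0,\ S_l\le1)-P\big(\xi_l/\sqrt2<1-T\big)\ge p_*^c .$$
The function $-(\log\Phi)''(x)$ is positive and continuous, tends to $1$ as $x\to-\infty$, and is at least $\Phi'(x)$ for $x\ge1$. Hence $\psi''\ge p_*^c$ on $(-\infty,T]$. Every diagonal entry of $E_\nu\Psi$ is therefore at least $p_*^c$. ∎

### Proof of Theorem 1

Write $M=CA$. By (4),
$$M^TJ(h)-J(h)^TM=A^TR_C(Ah)A . \tag{13}$$
Thus $Q(A)=0$. We must show that $Q(CA)=0$ forces $C$ to be scalar. Rescaling $U$ changes neither $Q$ nor the line $\mathbb RA$.

(a) By (13), all derivatives of $R_C$ of order at most two vanish at zero. Apply Lemma 4.

(b) The conditions $R_C(0)=0$ and $\nabla R_C(0)=0$ form a linear system in $C$. Its coefficients are real analytic in $\Gamma_0$, by the proof of Lemma 1. It suffices to find one $\Gamma_0$ at which its rank is $(k-1)^2-1$. Indeed, a nonzero minor then vanishes only on a null subset of the positive definite cone. The preimage of that subset under the submersion $W\mapsto W\Sigma W^T$ is also null.

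Take $\Gamma_0=\tau^2I$. After rescaling, this is the model with $\Gamma_0=I$ and noise $\varepsilon/\tau$. By dominated convergence, its coefficients tend as $\tau\to\infty$ to those for $U\sim N(0,I)$. It is therefore enough to check the rank in this limit.

By permutation symmetry, $a_{ij}(0)=a>0$ and
$$\nabla a_{ij}(0)=\int_{\mathcal F_{ij}}u\rho(u)\,d\sigma=a'(v_i+v_j).$$
Here $a'>0$, because $u_i+u_j>0$ on $\mathcal F_{ij}\setminus\{0\}$. By (3) and (10), for $u\in\mathbb V$,
$$\nabla^2F(0)=akI,\qquad \partial_u\nabla^2F(0)=a'k\sum_iu_iv_iv_i^T .$$
These matrices span a space containing $I$ and every $v_iv_i^T$. So $C$ is symmetric and has each $v_i$ as an eigenvector. No two of the $v_i$ are orthogonal, so their eigenvalues agree and $C$ is scalar.

(c) We first show that $R_C\equiv0$ forces $C$ to be scalar. In that case, the field $t\mapsto C^T\nabla F(\tau t)$ has a symmetric Jacobian for every $\tau>0$. Its integral around any rectangle is therefore zero. As $\tau\to\infty$, the field converges boundedly to $C^Tv_{\arg\max t}$ wherever the maximum is unique.

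Take a small rectangle centered at a relative interior point of $\mathcal F_{ij}$, with sides parallel to $e_{ij}$ and to some $u\perp e_{ij}$. In the limit, the sides parallel to $e_{ij}$ cancel, and the other two give $e_{ij}^TCu=0$. Hence $\operatorname{dev}(C)=0$, and $C$ is scalar by Lemma 2.

Now add the random points one at a time. If the current solution space contains a nonscalar $C$, then $h\mapsto R_C(Ah)$ is a nonzero real analytic function. The next point excludes this $C$ with probability one, and the dimension of the solution space drops. After at most $(k-1)^2-1$ points, only the scalars remain. ∎

### Proof of Theorem 2

Positive definiteness follows from Lemma 5 after rescaling. We have $\Gamma\nabla_t\rho(u-t)=(u-t-b)\rho(u-t)$. Integrating over $\mathcal F_{ij}$, where $e_{ij}^Tu=0$, gives
$$e_{ij}^T\Gamma\,\nabla\log a_{ij}(t)=-e_{ij}^T(t+b).$$
Differentiating at zero gives $\Lambda_{ij}\Gamma e_{ij}=e_{ij}$. Evaluating at zero gives $b_i-b_j=-g_{ij}^T\Gamma e_{ij}$. Finally, $AA^T=W\Sigma W^T$ gives the formula for $\Omega$. ∎

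### Proof of Corollary 1

Define $F$ with $\varepsilon$ in place of $U$. Then $P(x_0+y)-\mathbf 1/k=\nabla F(Wy)$, where $P=(P_1,\dots,P_k)^T$. The Jacobian of $P$ at $x_0$ is $B=\nabla^2F(0)W$.

Put $G=(BB^T)^{-1/2}B$, so that $W=AG$ with $A$ invertible and $\|A\|=1$. The Jacobian $J(h)$ of $h\mapsto P(x_0+G^Th)$ satisfies (4). Its derivatives of order at most two at zero are determined by the given derivatives of $P$.

Lemmas 4 and 5 apply with $\Gamma=\Omega$. Hence (5) recovers $A$, and the first two formulae of (8) recover $\Omega$ and $b$. The smallest eigenvalue of $Q$ is simple, and every matrix inverted is nonsingular. The recovery map is therefore locally Lipschitz. ∎

### Proof of Theorem 3

The procedure is affine equivariant, so take $\mu=0$ and $\Sigma=I$. By Fisher consistency, there is a $\Delta>0$ with
$$Q(M)\ge\Delta^2\operatorname{dist}(M,\mathbb RA)^2\quad\text{for all }M.$$
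Below, $K$ may increase from line to line. It is always bounded by a fixed polynomial in
$$k,\quad\|A^{-1}\|,\quad\|H^{-1}\|,\quad\Delta^{-1},$$
and, in the probit case, in $\|b\|$, $\|\Gamma\|$, $\max_ja_{1j}(0)^{-1}$ and $\max_j\|\Lambda_{1j}^{-1}\|$. The condition $K\eta\le1$, with the final $K$, makes all the perturbations below small.

*The first half of the sample.* We have $E\|\hat\mu\|^2=d/n$. The sample average of $v_YX^T$ has mean $B$ and mean squared error at most $d/n$. For $n\ge d$, $E\|\hat\Sigma-I\|_{\rm op}^2$ is at most an absolute constant times $d/n$ (Vershynin, 2018, Theorem 4.6.1).

Also, $\|B\|\le1$ by Bessel's inequality, and $B$ has the same singular values as $HA$. Chebyshev's inequality therefore gives, with probability at least $1-\delta/2$,
$$\|\hat\mu\|+\|\hat G-G\|\le K\eta .$$
We condition on such a first half.

*The second half.* Each entry of a matrix in the list has the form $E[(v_Y)_rf(Z)]$. Up to an absolute constant, $|f(z)|+\|\nabla f(z)\|$ is at most $(1+\|z\|)^3e^{h^Tz}$ for some $\|h\|\le1$.

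For a fresh observation, $E\|\hat Z-Z\|^2\le K\eta^2$. Each fixed convex combination of $Z$ and $\hat Z$ is Gaussian, with mean and covariance operator bounded by absolute constants. Integrating $\nabla f$ along the segment and using the Cauchy–Schwarz inequality shows that each estimated entry has bias at most $K\eta$. Its variance is at most $K/n$. There are $O(k^4)$ entries. Hence, with probability at least $1-\delta/2$,
$$\zeta:=\Big(\sum_{J\in\mathcal J}\|\hat J-J\|^2\Big)^{1/2}\le K\eta .$$

*The slopes.* For $\|M\|=1$ we have $|\hat Q(M)^{1/2}-Q(M)^{1/2}|\le2\zeta$. Therefore
$$\Delta\operatorname{dist}(\hat A,\mathbb RA)\le\hat Q(\hat A)^{1/2}+2\zeta\le\hat Q(A)^{1/2}+2\zeta\le4\zeta .$$
So $\hat A$ is within $K\eta$ of $A$ or of $-A$. The sign constraint excludes $-A$, since $\operatorname{tr}(A^TJ(0))\ge\lambda_{\min}(H)$. Thus $\|\hat W-W\|\le K\eta$.

*The other probit parameters.* The moments (6) are bounded by an absolute constant. Formulae (7) and (8) combine them through sums, products, and inverses of $A$, $a_{1j}(0)$ and $\Lambda_{1j}$. The basis $e_{12},\dots,e_{1k}$ has singular values in $[1,\sqrt k]$ by (10). Symmetrization and projection onto the positive semidefinite cone do not increase the Frobenius error. Hence $\|\hat b-b\|+\|\hat\Omega-\Omega\|\le K\eta$.

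*The probabilities.* Generate $U$ and the estimated utilities $\hat U$ in (9) from the same $X$ and $\xi$. Put $\omega=\lambda_{\min}(\Omega)$. The standard perturbation bounds for the matrix square root (Bhatia, 1997, Chapters VII and X) give
$$\|\hat\Omega^{1/2}-\Omega^{1/2}\|_{\rm op}\le\min\big\{\|\hat\Omega-\Omega\|_{\rm op}^{1/2},\ \|\hat\Omega-\Omega\|_{\rm op}/\sqrt\omega\big\}.$$
It follows that $(E\|\hat U-U\|^2)^{1/2}\le K\eta'$, where $\eta'=\eta/\sqrt{\eta+\omega}$.

If the two maximizers differ, then $|N|\le|N'|$ for some pair $i,j$, where $N=e_{ij}^TU$ and $N'=e_{ij}^T(\hat U-U)$. These variables are jointly Gaussian. Write $N'=\beta N+N''$ with $N''$ independent of $N$. Then $|\beta|\le K\eta'$ and $E|N''|\le K\eta'$, and we may assume $|\beta|\le1/2$. Thus
$$P(|N|\le|N'|)\le P(|N|\le2|N''|)\le\frac{2E|N''|}{\operatorname{sd}(N)}\le K\eta' .$$
Summing over pairs gives
$$E_X\sum_j|\hat P_j-P_j|\le2P(\arg\max\hat U\ne\arg\max U)\le K\eta'.$$
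At each $x$, the excess error of the plug-in rule is at most $\sum_j|\hat P_j(x)-P_j(x)|$.

*The size of $K$.* In the probit model, $\|A\|=1$ implies
$$\frac1{k\kappa}\le\lambda_{\min}(\Gamma)\le\lambda_{\max}(\Gamma)\le\frac1\theta,\qquad AA^T\succeq\frac\theta kI .$$
The rescaling used in Lemmas 3–5 therefore costs only fixed powers of $k$, $\kappa$ and $1/\theta$. Lemma 3 bounds $\|b\|$ and $a_{ij}(0)^{-1}$, and with (3) and (10) it bounds $\|H^{-1}\|$. Lemma 4 and (13) bound $\Delta^{-1}$. Lemma 5 bounds $\|\Lambda_{ij}^{-1}\|$. Since $k\le1/p_*$, each bound has the form $(p_*\theta)^{-c}$, and so does $K$. ∎

## References

Agarwal, A., Kakade, S., Karampatziakis, N., Song, L. and Valiant, G. (2014). Least squares revisited: scalable approaches for multi-class prediction. *ICML*.

Ahn, H., Ichimura, H., Powell, J. and Ruud, P. (2018). Simple estimators for invertible index models. *J. Bus. Econom. Statist.* 36.

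Allen, R. and Rehbeck, J. (2019). Identification with additively separable heterogeneity. *Econometrica* 87.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Brillinger, D. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Cherapanamjeri, Y., Daskalakis, C., Farina, G. and Mohammadpour, S. (2025). Learning correlated reward models: statistical barriers and opportunities. Preprint.

Cotton, P. (2026). Scalable inversion of contests with correlated performances, including softmax and multinomial probit. arXiv:2609.01133.

Diakonikolas, I., Iakovidis, G., Kane, D. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. Preprint.

Hausman, J. and Wise, D. (1978). A conditional probit model for qualitative choice. *Econometrica* 46.

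Heckman, J. and Sedlacek, G. (1985). Heterogeneity, aggregation, and market wage functions. *J. Polit. Econ.* 93.

Janzamin, M., Sedghi, H. and Anandkumar, A. (2014). Score function features for discriminative learning: matrix and tensor framework. Preprint.

Keane, M. (1992). A note on identification in the multinomial probit model. *J. Bus. Econom. Statist.* 10.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.* 87.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.

Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.

McCulloch, R. and Rossi, P. (1994). An exact likelihood analysis of the multinomial probit model. *J. Econometrics* 64.

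McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.

Park, S. Y., Liu, Y., Liu, D. and Scholl, P. (2010). Multicategory composite least squares classifiers. *Stat. Anal. Data Min.* 3, 272–286.

Ruud, P. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica* 51.

Thrampoulidis, C., Oymak, S. and Soltanolkotabi, M. (2020). Theoretical insights into multiclass classification: a high-dimensional asymptotic view. *NeurIPS*.

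Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
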